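# An Efficient Approximation Scheme for the Single Source Localization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum likelihood (ML) problem of locating one source in $\mathbb R^n$ from $m$ noisy ranges, when $n$ is part of the input. Its weighted least squares counterpart in the squared ranges is an eigenvalue problem. We ask how much must be added to that counterpart to solve the ML problem globally to a prescribed accuracy, and whether nonsmoothness accounts for the difference. We give a deterministic scheme whose error is at most an $\epsilon$ fraction of the gap of the standard semidefinite relaxation, plus a tolerance $\zeta$. For data of unit scale, it uses $2^{O(\epsilon^{-2}\log^2(1/\epsilon))}$ times a fixed polynomial in $m$, $n$ and $\log(1/\zeta)$ arithmetic operations and eigenvalue computations. Nothing is assumed about the noise or the sensor positions. Conversely, the ML problem is NP-hard even when its objective is smooth at all nearly optimal points. Under the exponential time hypothesis, the exponent cannot be lowered to $O(\epsilon^{-\beta})$ with $\beta<1$. The method also speeds up the known additive approximation of matrix $2\to q$ norms for fixed $q\ge3$.

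**Key words:** Single source localization, weighted least squares, semidefinite relaxation, efficient approximation scheme, exponential time hypothesis, matrix norms.

## 1 Introduction

### 1.1 The Source Localization Problem

A source is observed by sensors $a_1,\dots,a_m\in\mathbb R^n$, and the $j$th sensor reports a noisy range $d_j>0$. For independent Gaussian errors of equal variance, the maximum likelihood estimate solves

$$\text{(ML):}\qquad f^*=\min_{x\in\mathbb R^n}\Big\{f(x)\equiv\sum_{j=1}^m(\|x-a_j\|-d_j)^2\Big\}.$$

Two tractable problems are commonly used in its place. The first is the weighted least squares problem

$$\text{(WLS):}\qquad \min_{x\in\mathbb R^n}\sum_{j=1}^m\omega_j(\|x-a_j\|^2-\beta_j)^2,\qquad \omega_j>0.$$

It is nonconvex, but can be solved globally as a generalized trust region subproblem [4] or as an eigenvalue problem [13].

The second is a convex relaxation. For $y=(x,\tau)\in\mathbb R^{n+1}$ put $\pi(y)=\tau-\|x\|^2$ and $s_j(y)=\|x-a_j\|^2+\pi(y)$. The functions $s_j$ are affine, so

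$$\text{(R):}\qquad f_R=\min_{\pi(y)\ge0}\Big\{F(y)\equiv\sum_{j=1}^m\big(\sqrt{s_j(y)}-d_j\big)^2\Big\}$$

is a convex problem. It is the semidefinite relaxation of [7] with the matrix variables eliminated. Imposing $\pi(y)=0$ gives back (ML), and hence $0\le f_R\le f^*$.

### 1.2 From Weighted Least Squares to Maximum Likelihood

Beck, Teboulle and Chikishev [5] attack (ML) through a sequence of WLS problems, their SWLS method. They prove that, under suitable assumptions, its limit points are stationary, and they observe that it usually finds the global minimum. They also suggest nonsmoothness as a possible reason why (ML) is harder than (WLS). This leads to the following question.

**Question:** How much work, beyond solving WLS problems, is needed to obtain a global guarantee for (ML)? How much of that work is due to nonsmoothness?

Later results on (ML) include convergence to critical points [15], strong convexity under conditions on the geometry and the noise [22], and asymptotically efficient substitutes for the estimator [23]. For related fitting problems, approximation schemes are known in fixed dimension [11]. Hardness is known for networks with many unknown positions [2]. We know of no published approximation scheme or hardness proof for (ML) in arbitrary dimension.

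Let $B=\max_j(\|a_j-a_1\|+d_j)$ be the scale of the data. Our main result, Theorem 4.1, computes a point $\bar x$ with

$$f(\bar x)\le f^*+\epsilon\,(f^*-f_R)+\zeta \tag{1.1}$$

using

$$2^{O(\epsilon^{-2}\log^2(1/\epsilon))}\cdot\mathrm{poly}\big(m,n,\log(B^2/\zeta)\big) \tag{1.2}$$

operations, in the real-number model specified in Section 1.4. Two features matter. The degree of the polynomial does not depend on $\epsilon$, which is what makes the scheme *efficient* in the sense of complexity theory. Also, the error is measured against $f^*-f_R$, which can be far smaller than $f^*$.

Theorem 2.1 shows that the factor in front of the polynomial cannot be $2^{O(\epsilon^{-\beta})}$ with $\beta<1$, unless the exponential time hypothesis fails. Its instances are smooth at all nearly optimal points. In our scheme, nonsmoothness is removed at polynomial cost by adding one artificial measurement.

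The closest algorithmic result is due to Brandão and Harrow [6], who improved on [3]. They approximate the $2\to q$ norm of a matrix, with a suitably scaled additive error $\epsilon$, by enumerating a net whose size is the matrix size raised to the power $O(\epsilon^{-2})$. Our search list has a size depending on $\epsilon$ alone, and for fixed $q\ge3$ it removes $\epsilon$ from that power (Corollary 3.1).

The construction borrows four known ideas: energy decrement arguments [9], the splitting of a vector into concentrated pieces and a diffuse remainder [14], representative families [16], and rounding by random signs in an eigenbasis [18]. The constants are large, and we do not propose the scheme as a practical replacement for SWLS.

### 1.3 Paper Layout

Section 2 proves the lower bounds. Section 3 constructs a short list of candidates for a general class of optimization problems on the unit ball. Section 4 uses a WLS problem to bring (ML) into that class, removes the nonsmoothness, and proves the main theorem.

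### 1.4 Notation

Norms are Euclidean unless indicated. We write $P_W$ for the orthogonal projector onto a subspace $W$, and $A\preceq A'$ when $A'-A$ is positive semidefinite. Constants in $O(\cdot)$ are absolute, except in Corollary 3.1, where they may depend on $q$.

Upper bounds count operations on real numbers, including square roots. A symmetric eigenvalue decomposition of order $n$ counts as $O(n^3)$ operations, and a WLS solve as $O(mn^2+n^3)$. We do not give a finite-precision analysis. Lower bounds refer to the Turing model. The exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$.

## 2 Hardness of the ML Problem

In this section we encode the independence number of a graph in a smooth instance of (ML). The required facts on graphs are recalled in Section 2.1, and the reduction is analyzed in Section 2.2.

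### 2.1 A Small Detour: Independent Sets

Let $G$ be a graph on $\{1,\dots,n\}$ with independence number $\alpha$. The Motzkin–Straus theorem [17] states that

$$\min\Big\{M(p)\equiv\sum_ip_i^2+2\sum_{\text{edges }\{i,k\}}p_ip_k\ :\ p\ge0,\ \sum_ip_i=1\Big\}=\frac1\alpha. \tag{2.1}$$

It is a standard route to the hardness of polynomial optimization on the sphere, see [19]. We use two further facts about cubic graphs.

**(H1)** Computing $\alpha$ is NP-hard [10].

**(H2)** Under ETH there is $\delta\in(0,1)$ such that, for no $\beta<1$, can $\alpha$ be approximated within a factor $1+\delta$ in time $2^{O(n^\beta)}$.

Fact (H2) is the usual combination of the sparsification lemma [12], the PCP theorem with quasilinear size [8], and the linear-size gap-preserving reductions of [21, 1].

### 2.2 The Reduction: Definition and Analysis

Let $G$ be cubic with $n\ge2000$ vertices. For every edge $\{i,k\}$, place four sensors at $7(\pm e_i\pm e_k)$, where $e_i$ are the coordinate vectors. Set all $6n$ ranges equal to $10$.

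**Lemma 2.1** *For this instance:*

*(a) $f_R=0$ and $f^*<13$.*

*(b) If $0\le\epsilon\le1$ and $f(x)\le(1+\epsilon)f^*$, then $1\le\|x\|\le2$, and $p_i=x_i^2/\|x\|^2$ satisfies*

$$1/\alpha\le M(p)\le1/\alpha+500\epsilon .$$

**Proof.** Write $x=Rv$ with $R\ge0$ and $\|v\|=1$. Put $p_i=v_i^2$, $S=R^2+98$ and $\theta=196R^2/S^2\le1/2$. Define $h$ on $[0,1]$ by

$$2-\sqrt{1-t}-\sqrt{1+t}=t^2h(t^2).$$

Then $h(s)=\frac14+\frac5{64}s+\cdots$ has positive Taylor coefficients. Thus $h$ is convex, $h'\ge5/64$, and $h(1)=2-\sqrt2$.

Let $\mu$ run over the $3n$ numbers $(v_i\pm v_k)^2$, two for each edge. Grouping the sensors in antipodal pairs gives

$$f(x)=6n(\sqrt S-10)^2+20\sqrt S\,\theta\sum_\mu\mu\,h(\theta\mu).$$

Since $G$ is cubic,

$$\sum_\mu\mu=6,\qquad \sum_\mu\mu^2=\sum_{\{i,k\}}2(p_i^2+6p_ip_k+p_k^2)=6M(p).$$

Jensen's inequality with weights $\mu/6$ therefore yields

$$f(x)\ge6n(\sqrt S-10)^2+120\sqrt S\,\theta\,h\big(\theta M(p)\big). \tag{2.2}$$

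Let $v^*$ be the normalized indicator vector of a maximum independent set. For $v=v^*$, all nonzero $\mu$ equal $1/\alpha$. Hence (2.2) holds with equality, and $M(p)=1/\alpha$.

(a) We have $F(0,2)=0$. At $x=\sqrt2\,v^*$ we have $S=100$ and $\theta=0.0392$. By convexity $h(\theta)<0.27$, so $f(x)\le47.04\,h(\theta)<13$.

(b) Since $f(x)<26$ and $n\ge2000$, inequality (2.2) gives $99\le S\le101$. Thus $1\le R^2\le3$ and $\theta\ge1/53$. Comparing $x$ with $Rv^*$ and using (2.1), we obtain

$$13\epsilon\ge f(x)-f(Rv^*)\ge120\sqrt S\,\theta^2\cdot\frac5{64}\Big(M(p)-\frac1\alpha\Big)\ge\frac1{31}\Big(M(p)-\frac1\alpha\Big)\ge0.\qquad\square$$

**Theorem 2.1 (Lower Bounds)** *Consider the task of finding a rational $x$ with $f(x)\le(1+\epsilon)f^*$. Restrict it to instances with sensor coordinates in $\{0,\pm7\}$, all ranges equal to $10$, and $f_R=0$, in which every point with $f(x)\le2f^*$ is at distance at least $7$ from all sensors.*

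*(a) The task is NP-hard for $\epsilon=1/(600n^2)$.*

*(b) Under ETH, it cannot be solved in time $2^{O(\epsilon^{-\beta})}\mathrm{poly}(m,n)$ for any $\beta<1$.*

**Proof.** By Lemma 2.1, the instances above are of the stated kind, and

$$\frac{\alpha}{1+500\epsilon\alpha}\le\frac1{M(p)}\le\alpha.$$

For $\epsilon=1/(600n^2)$ this gives $\alpha=\lceil1/M(p)\rceil$, so (a) follows from (H1). For $\epsilon=\delta/(500n)$ it approximates $\alpha$ within a factor $1+\delta$, so (b) follows from (H2). □

**Remark 2.1** These instances fall within the setting in which SWLS is analyzed in [5]. The sensors affinely span $\mathbb R^n$, and the required starting region $\{x:f(x)<\min_jd_j^2/4\}$ is nonempty.

## 3 A Short List of Candidates

In this section we set the sensors aside and study a sum of functions of linear forms. We show that a list of size independent of the dimension contains a good substitute for every point of the unit ball.

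The idea is to split an unknown vector into three kinds of pieces. One piece is found by a bounded search. Some pieces are concentrated, and can be exchanged for stored pieces with nearly the same values. The remaining pieces are diffuse, and can be exchanged for a combination of a few eigenvectors.

### 3.1 Underlying Assumptions

The data are numbers $c_j>0$ and vectors $b_j\in\mathbb R^\nu$ for $j=1,\dots,m$, a vector $\ell$, a symmetric matrix $N$, and a function $\psi:\mathbb R\to[0,1]$ that can be evaluated in $O(1)$ operations.

**Assumption 1** *The function $\psi$ is $1$-Lipschitz, $\|b_j\|\le1$, $\|\ell\|\le1$ and $0\preceq N\preceq I$. Moreover, $\sum_jc_jb_jb_j^T\preceq I$, with equality if $\psi(0)\ne0$.*

Define

$$\Psi(u)=\sum_jc_j(b_j^Tu)^2\psi(b_j^Tu),\qquad\gamma(u)=\ell^Tu+u^TNu,$$

and call $\mathbf p(u)=(\|u\|^2,\Psi(u),\gamma(u))$ the *profile* of $u$.

Fix $\rho>0$, smaller than a suitable absolute constant, with $1/\rho$ an integer. Put $k=\rho^{-2}$ and $K=\rho^{-6}$.

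We round the eigenvalues of $N$ down to multiples of $\rho$. This changes $\gamma(u)$ by at most $\rho\|u\|^2$, which will be absorbed in the error. After rounding, every vector lies in an $N$-invariant subspace of dimension at most $1+1/\rho$.

The interaction between two vectors is measured by

$$H(z)=\sum_jc_j(b_j^Tz)^2b_jb_j^T,\qquad Q(z)=H(z)+zz^T+Nzz^TN,\qquad\iota(z,w)=\sqrt{w^TQ(z)w}.$$

The function $\iota(z,\cdot)$ is a seminorm. Assumption 1 gives the dimension-free bound

$$\operatorname{tr}Q(z)\le3\|z\|^2. \tag{3.1}$$

**Lemma 3.1** *For $\|z\|,\|w\|\le3$:*

*(a) $\mathbf p(z+w)=\mathbf p(z)+\mathbf p(w)+O(\iota(z,w))$.*

*(b) $\mathbf p(z+w)=\mathbf p(z)+O(\|w\|)$.*

*(c) $\big|\Psi(w)-\psi(0)\|w\|^2\big|\le\|w\|\sqrt{w^TH(w)w}$.*

**Proof.** (a) The cross terms in the first and third coordinates are $2z^Tw$ and $2z^TNw$. Both are at most $2\iota(z,w)$ in absolute value. For the second coordinate, the quantity

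$$(s+t)^2\psi(s+t)-s^2\psi(s)-t^2\psi(t)-2\psi(0)st$$

equals

$$s^2[\psi(s+t)-\psi(s)]+t^2[\psi(s+t)-\psi(t)]+2st[\psi(s+t)-\psi(0)],$$

and so is at most $3|st|(|s|+|t|)$ in absolute value. Take $s=b_j^Tz$ and $t=b_j^Tw$, and sum with weights $c_j$. By the Cauchy–Schwarz inequality,

$$|\Psi(z+w)-\Psi(z)-\Psi(w)-2\psi(0)z^Tw|\le3(\|z\|+\|w\|)\,\iota(z,w).$$

(b) Combine (a), (3.1) and $\mathbf p(w)=O(\|w\|)$.

(c) The left side is at most $\sum_jc_j|b_j^Tw|^3$. Apply the Cauchy–Schwarz inequality. □

### 3.2 Decomposition into Clusters

All our searches rest on the elementary implication

$$\|e\|\le1,\quad|e^Tw|\ge\delta>0\quad\Longrightarrow\quad\min_\pm\|w\pm\delta e\|^2\le\|w\|^2-\delta^2. \tag{3.2}$$

For a subspace $W$, let $\mathcal D(z,W)$ consist of $K$ orthonormal leading eigenvectors of the quadratic form $Q(z)$ restricted to $W$. If $\dim W\le K$, take a full eigenbasis.

**Lemma 3.2** *Let $w\in W$, $\|w\|\le1$ and $\delta\ge\rho^2$. If $|e^Tw|\le\delta$ for all $e\in\mathcal D(z,W)$, then $\iota(z,w)\le3\delta\|z\|$.*

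**Proof.** By (3.1), the eigenvalues of the restricted form sum to at most $3\|z\|^2$. Those after the $K$th are therefore at most $3\|z\|^2/K$. Hence

$$\iota(z,w)^2\le3\|z\|^2(\delta^2+1/K)\le6\delta^2\|z\|^2.\qquad\square$$

Put $r_i=\rho(1+\rho^2)^{i/2}$, and consider all sequences of the form

$$z_0=\pm\rho P_Wb_j,\qquad z_{i+1}=z_i\pm\rho r_ie,\quad e\in\mathcal D(z_i,W).$$

A *cluster in $W$* is a term $z_i$ of such a sequence with $r_i\le1$ and $0<\|z_i\|\le2$. Only $O(\rho^{-2}\log(1/\rho))$ steps are possible, each with at most $2K$ choices. Thus there are at most $m\,2^{O(\rho^{-2}\log^2(1/\rho))}$ clusters.

**Lemma 3.3** *Let $w\in W$ and $\|w\|\le1$. There are clusters $z^1,\dots,z^l$ in $W$, with $0\le l\le k$, and a vector $w'\in W$ such that*

$$\|w'\|\le\|w\|,\qquad\max_j|b_j^Tw'|\le\rho,\qquad\mathbf p(w)=\sum_{i=1}^l\mathbf p(z^i)+\mathbf p(w')+O(\rho).$$

**Proof.** Suppose that $|b_j^Tw|>\rho$ for some $j$. By (3.2), we can choose $z_0$ so that

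$$\|w-z_i\|^2\le\|w\|^2-r_i^2 \tag{3.3}$$

holds for $i=0$. If (3.3) holds for $i$ and some $e\in\mathcal D(z_i,W)$ has $|e^T(w-z_i)|>\rho r_i$, then (3.2) supplies $z_{i+1}$ satisfying (3.3) for $i+1$. Since (3.3) forces $r_i\le1$, the process stops at some $z=z_i$, and $z$ is a cluster.

Put $\tilde w=w-z$ and $\mu=\|w\|^2-\|\tilde w\|^2\ge r_i^2\ge\rho^2$. Lemma 3.2 gives $\iota(z,\tilde w)\le3\rho\sqrt\mu\,\|z\|$. Consequently

$$\|z\|^2=\mu-2z^T\tilde w\le\mu+6\rho\sqrt\mu\,\|z\|,$$

which implies $\|z\|\le2\sqrt\mu$. Thus $\iota(z,\tilde w)\le6\rho\mu$, and Lemma 3.1(a) gives

$$\mathbf p(w)=\mathbf p(z)+\mathbf p(\tilde w)+O(\rho\mu).$$

Repeat with $\tilde w$ in place of $w$ for as long as possible. The successive values of $\mu$ are at least $\rho^2$ and sum to at most $1$. So there are at most $k$ rounds, and their total error is $O(\rho)$. □

Inside a subspace of small dimension, a few of the $b_j$ suffice to certify that a vector is diffuse.

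**Lemma 3.4** *Let $V$ be a subspace of dimension $\rho^{-O(1)}$. In $\rho^{-O(1)}(m+\nu)^3$ operations one can find a set $J$ of $\rho^{-O(1)}$ indices such that*

$$v\in V,\quad\|v\|\le1,\quad|b_j^Tv|\le\rho\ \text{ for all }j\in J\quad\Longrightarrow\quad H(v)\preceq2\rho^2I.$$

**Proof.** Let $A=\sum_jc_j\|P_Vb_j\|^2b_jb_j^T$. Then $\operatorname{tr}A\le\dim V$, and $H(v)\preceq A$ for all $v$ in the unit ball of $V$. Let $V^+$ be spanned by $V$ and the eigenvectors of $A$ with eigenvalue above $\rho^2$. Then $\dim V^+\le(1+k)\dim V$, and $y^TH(v)y\le\rho^2\|y\|^2$ for $y\perp V^+$.

Apply Carathéodory's theorem, in its constructive conic form, to the second and fourth tensor powers of the vectors $P_{V^+}b_j$. It gives a set $J$ of size $O((\dim V^+)^4)$ and weights $c'_j\ge0$, $j\in J$, that reproduce both weighted sums of tensor powers. For $v$ as in the statement and $y\in V^+$,

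$$y^TH(v)y=\sum_{j\in J}c'_j(b_j^Tv)^2(b_j^Ty)^2\le\rho^2\sum_{j\in J}c'_j(b_j^Ty)^2\le\rho^2\|y\|^2.$$

For general $y$, apply the triangle inequality for the seminorm $\sqrt{y^TH(v)y}$ to the components in $V^+$ and its orthogonal complement. □

### 3.3 The LIST Algorithm: Definition and Analysis

Let $E$ be the span of $k$ orthonormal leading eigenvectors $e_1,\dots,e_k$ of $N$. Let $\mathcal G$ consist of the vectors in the unit ball of $E$ whose coordinates in this basis are multiples of $\rho^2$. Then $|\mathcal G|\le(2k+1)^k$. Rounding coordinates toward zero moves any point of that ball to $\mathcal G$, by a distance of at most $\rho$.

If $\nu\le k$, we take $E=\mathbb R^\nu$, and Lemma 3.1(b) shows that $\mathcal G$ already is the list required in Theorem 3.1 below. We therefore assume $\nu>k$.

Partition $\mathbb R^3$ into cubes of side $\rho^3$. The *type* of a vector is the cube containing its profile. Vectors of norm at most $2$ have $O(\rho^{-9})$ types.

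**Algorithm LIST:**

1. Set $\mathcal Z=\emptyset$. Let $U$ be the smallest $N$-invariant subspace containing $E$ and $\ell$.
2. **While** some cluster $z$ in $U^\perp$ has a type that occurs fewer than $K$ times in $\mathcal Z$, add $z$ to $\mathcal Z$, and replace $U$ by the smallest $N$-invariant subspace containing $U$ and $z$.
3. Set $V=U\cap E^\perp$ and $W=U^\perp$. Compute $J$ for $V$ by Lemma 3.4.
4. Let $\mathcal T$ consist of all vectors reachable from $\mathcal G$ by at most $k$ moves $z\mapsto z\pm\rho e$, where
$$e\in\mathcal D(z,V)\cup\mathcal D(z,W)\cup\{P_Vb_j:j\in J\}\cup\{P_V\ell\}.$$
5. Output the set $\mathcal L$ of all sums of an element of $\mathcal T$, at most $k$ elements of $\mathcal Z$ (repetitions allowed), and an element of $\mathcal G$.

Step 2 has $O(\rho^{-15})$ rounds, so $\dim U=O(\rho^{-16})$. The elements of $\mathcal Z$ are pairwise orthogonal. On termination, the type of every cluster in $W$ occurs $K$ times in $\mathcal Z$. The subspaces $E,V,W$ are mutually orthogonal and $N$-invariant, and they span $\mathbb R^\nu$.

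**Theorem 3.1 (The List)** *Under Assumption 1, algorithm LIST uses $2^{O(\rho^{-2}\log^2(1/\rho))}(m+\nu)^4$ operations and returns $2^{O(\rho^{-2}\log(1/\rho))}$ vectors. For every $u$ with $\|u\|\le1$, some $u'\in\mathcal L$ satisfies*

$$\|u'\|^2=\|u\|^2+O(\rho),\qquad\Psi(u')=\Psi(u)+O(\rho),\qquad\gamma(u')\ge\gamma(u)-O(\rho).$$

**Proof.** Each round of Step 2 enumerates the clusters, at a cost of $O(m\nu^2+\nu^3)$ for each eigenvalue problem. Steps 4 and 5 involve $O(k)$ choices, each among $\rho^{-O(1)}$ options. This gives the operation count and the size of $\mathcal L$. We prove the last assertion in three steps.

*Step A: splitting $u$.* By Lemma 3.1(b), we may assume that $P_Eu\in\mathcal G$. Start from $z=P_Eu$. As long as an allowed direction satisfies $|e^T(u-z)|>\rho$, make the move supplied by (3.2). At most $k$ moves are made, and all of them lie in $V$ or $W$. We end with

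$$u=z+v+w,\qquad z\in\mathcal T,\quad v\in V,\quad w\in W,\quad\|v\|^2+\|w\|^2\le1,\quad\|z\|\le2.$$

The stopping condition and Lemmas 3.2 and 3.4 give

$$\iota(z,v)\le6\rho,\qquad\iota(z,w)\le6\rho,\qquad H(v)\preceq2\rho^2I,\qquad|\ell^Tv|\le\rho.$$

Since $v^Tw=v^TNw=0$, we also have $\iota(v,w)\le\sqrt2\rho$. Lemma 3.1(a), followed by Lemma 3.3 for $w$, yields

$$\mathbf p(u)=\mathbf p(z)+\sum_{i=1}^l\mathbf p(z^i)+\mathbf p(v)+\mathbf p(w')+O(\rho). \tag{3.4}$$

Put $\mu=\|v\|^2+\|w'\|^2\le1$, and let $\lambda$ be the $k$th largest eigenvalue of $N$. Both $v$ and $w'$ are orthogonal to $E$, and $\ell^Tw'=0$. Also $w'^TH(w')w'\le\rho^2$. Using Lemma 3.1(c), we get

$$\Psi(v)+\Psi(w')=\psi(0)\mu+O(\rho),\qquad\gamma(v)+\gamma(w')\le\lambda\mu+\rho. \tag{3.5}$$

*Step B: exchanging the clusters.* Set $y_0=z$, and suppose that $y_{i-1}$ has been defined and has norm at most $2$. The $K$ elements of $\mathcal Z$ having the type of $z^i$ are orthogonal and have norm at most $2$. By (3.1), their values of $\iota(y_{i-1},\cdot)^2$ sum to at most $48$. So one of them, $\tilde z^i$, satisfies $\iota(y_{i-1},\tilde z^i)\le7\rho^3$.

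Put $y_i=y_{i-1}+\tilde z^i$. Lemma 3.1(a) gives $\mathbf p(y_i)=\mathbf p(y_{i-1})+\mathbf p(z^i)+O(\rho^3)$. Since $i\le k$, summing gives

$$\mathbf p(y_i)=\mathbf p(z)+\sum_{t=1}^i\mathbf p(z^t)+O(\rho). \tag{3.6}$$

The first coordinates of (3.4) and (3.6) show that $\|y_i\|^2\le1+O(\rho)\le4$. Hence the construction continues up to $i=l$.

*Step C: exchanging the diffuse part.* Let $h=\rho\sqrt\mu\sum_{i=1}^k\sigma_ie_i$, with independent uniform signs $\sigma_i$. Every outcome satisfies $\|h\|^2=\mu$ and $h^TNh\ge\lambda\mu$. Since $\mathbb E\,hh^T\preceq\rho^2I$,

$$\mathbb E\,\iota(y_l,h)^2\le12\rho^2,\qquad\mathbb E(\ell^Th)^2\le\rho^2.$$

The fourth moment of a sum with random signs is at most three times its squared variance. Therefore

$$\mathbb E\,h^TH(h)h\le3\rho^4\sum_jc_j\|P_Eb_j\|^4\le3\rho^4k=3\rho^2.$$

Fix signs for which the three random quantities sum to at most $16\rho^2$. By Lemma 3.1,

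$$\mathbf p(y_l+h)=\mathbf p(y_l)+\mathbf p(h)+O(\rho),\qquad\Psi(h)=\psi(0)\mu+O(\rho),\qquad\gamma(h)\ge\lambda\mu-4\rho.$$

Comparison with (3.4)–(3.6) shows that $y_l+h$ has the three required properties. Rounding $h$ to $\mathcal G$ changes the profile by $O(\rho)$ and produces an element of $\mathcal L$. □

For a real matrix $A$, write $\|A\|_{2\to q}=\max_{\|u\|\le1}\|Au\|_q$. The following consequence has the same error as the algorithm of [6].

**Corollary 3.1** *Fix $q\ge3$ and let $0<\epsilon\le1/2$. For a real $m\times\nu$ matrix $A$, the number $\|A\|_{2\to q}^q$ can be computed with additive error $\epsilon\|A\|_{2\to2}^2\|A\|_{2\to\infty}^{q-2}$ in $2^{O(\epsilon^{-2}\log^2(1/\epsilon))}(m+\nu)^4$ operations.*

**Proof.** Scale so that $\|A\|_{2\to2}=1$, and put $L=\|A\|_{2\to\infty}$. Let $b_j^T$ be the rows of $A/L$, and take

$$c_j=L^2,\qquad N=0,\qquad\ell=0,\qquad\psi(t)=\frac{\min\{|t|,1\}^{q-2}}{q-2}.$$

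Assumption 1 holds, and $\|Au\|_q^q=(q-2)L^{q-2}\Psi(u)$ on the unit ball. Project the elements of $\mathcal L$ onto that ball and return the largest value. Theorem 3.1 and Lemma 3.1(b) give the claim when $\rho$ is a sufficiently small multiple of $\epsilon$. □

## 4 The Approximation Scheme

We now return to (ML). Section 4.1 shows that a single WLS problem provides coordinates in which the bounds of Assumption 1 on $b_j$, $\ell$ and $N$ hold. Section 4.2 treats solutions that are not too close to a sensor, and Section 4.3 removes this restriction.

In Sections 4.1 and 4.2, the $j$th terms of $f$ and $F$ may carry a weight $\omega_j>0$. We also make the following assumption there.

**Assumption 2** *The sensors affinely span $\mathbb R^n$.*

**Remark 4.1** If Assumption 2 fails, then $e^Ta_j=\beta$ for all $j$, for some $e\ne0$ and some $\beta$. Along the direction $(e,2\beta)$, all $s_j$ are constant and $\pi$ is a strictly concave quadratic. Any feasible point of (R) can thus be moved to $\{\pi=0\}$ without changing $F$. In this case, solving (R) solves (ML).

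### 4.1 Normalization by a WLS Problem

Fix $\hat y$ with $\pi(\hat y)>0$. Put $\hat s_j=s_j(\hat y)>0$ and $t_j(y)=s_j(y)/\hat s_j-1$. For $t\ge-1$ let

$$\phi(t)=(\sqrt{1+t}-1)^2=t^2\psi_0(t),\qquad\psi_0(t)=(1+\sqrt{1+t})^{-2}.$$

Both functions are convex, and $\psi_0$ decreases from $\psi_0(-1)=1$. Expanding the squares in $F$ gives the exact identity

$$F(y)=F(\hat y)+\sum_j\omega_j\big(\hat s_j-d_j\sqrt{\hat s_j}\big)t_j(y)+\sum_j\omega_jd_j\sqrt{\hat s_j}\,\phi(t_j(y)). \tag{4.1}$$

Replacing $\phi(t)$ by $t^2$ in the last sum leads to the WLS problem

$$\Delta=\min_x\sum_j\frac{\omega_jd_j}{\hat s_j^{3/2}}\big(\|x-a_j\|^2-\hat s_j\big)^2=\min_{\pi(y)=0}\sum_j\omega_jd_j\sqrt{\hat s_j}\,t_j(y)^2. \tag{4.2}$$

By Assumption 2, the last sum is a positive definite quadratic form in $y-\hat y$. Hence $\Delta>0$. Choose an affine bijection $u\mapsto y(u)$ of $\mathbb R^{n+1}$, with $y(0)=\hat y$, that turns this form into $\Delta\|u\|^2$. Define $c_j$, $b_j$ and $\gamma$ by

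$$c_j=\frac{\omega_jd_j\sqrt{\hat s_j}}\Delta,\qquad b_j^Tu=t_j(y(u)),\qquad\pi(y(u))=\pi(\hat y)\,(1-\gamma(u)).$$

Then $\sum_jc_jb_jb_j^T=I$, and $\gamma(u)=\ell^Tu+u^TNu$ with $N\succeq0$. Points $x\in\mathbb R^n$ correspond to solutions of $\gamma(u)=1$, and the feasible set of (R) corresponds to $\gamma(u)\le1$. For a suitable vector $g$, identity (4.1) becomes

$$F(y(u))=F(\hat y)+\Delta\big(g^Tu+\Phi(u)\big),\qquad\Phi(u)=\sum_jc_j\phi(b_j^Tu). \tag{4.3}$$

**Lemma 4.1**

*(a) $\gamma\le1$ on the unit ball. Moreover, $\|b_j\|\le1$, $\|\ell\|\le1$ and $N\preceq I$.*

*(b) If $\gamma(u)\le1$, then $\phi(\|u\|)\le\Phi(u)\le\|u\|^2$.*

*(c) $\Delta\|g\|\le(F(\hat y)-f_R)/\eta+\eta\Delta$ for every $\eta\in(0,1]$.*

**Proof.** (a) By (4.2), the smallest norm of a solution of $\gamma(u)=1$ is $1$. Since $\gamma(0)=0$, we have $\gamma\le1$ on the unit ball. There $s_j\ge0$, that is, $b_j^Tu\ge-1$. Applying both inequalities to $u$ and $-u$ gives $|b_j^Tu|\le1$ and $|\ell^Tu|+u^TNu\le1$.

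(b) We have $-1\le b_j^Tu\le\|u\|$, so $\psi_0(\|u\|)\le\psi_0(b_j^Tu)\le1$. Multiply by $c_j(b_j^Tu)^2$ and sum.

(c) If $g\ne0$, the point $u=-\eta g/\|g\|$ is feasible for (R) by (a). Thus (4.3) and (b) give $f_R\le F(\hat y)+\Delta(\eta^2-\eta\|g\|)$. □

### 4.2 Rounding Away from the Sensors

The function $\psi_0$ is not Lipschitz at $t=-1$. This is where the nonsmoothness of $f$ appears. Define $\psi_1$ to equal $\psi_0$ on $[-35/36,\infty)$, to equal $1$ on $(-\infty,-1]$, and to be affine in between. It is nonincreasing and $10$-Lipschitz. By convexity, $\psi_1\ge\psi_0$ on $[-1,\infty)$. Put

$$\Phi_1(u)=\sum_jc_j(b_j^Tu)^2\psi_1(b_j^Tu).$$

For each $u$, the function $\lambda\mapsto\Phi_1(\lambda u)$ is nondecreasing for $\lambda\ge0$.

**Procedure ROUND$(\hat y)$**

1. Compute a solution $x_W$ of (4.2), and form $c_j,b_j,\ell,N$.
2. Run LIST with the data $c_j$, $b_j$, $\ell/7$, $N$ and $\psi(t)=\psi_1(7t)/70$. Multiply the resulting vectors by $7$.
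3. For each such vector $u'$ with $\gamma(u')>0$, find the $\lambda>0$ with $\gamma(\lambda u')=1$, and record the point of $\mathbb R^n$ corresponding to $\lambda u'$.
4. Output the point with the smallest value of $f$ among these points and $x_W$.

The data in Step 2 satisfy Assumption 1 by Lemma 4.1(a). At a point $u$, the two functions handled by LIST take the values $\Phi_1(7u)/3430$ and $\gamma(7u)/49$. Thus Theorem 3.1 applies to $\Phi_1$ and $\gamma$ on the ball of radius $7$.

**Proposition 4.1** *Let $\Gamma>0$, and suppose that $\pi(\hat y)>0$ and $F(\hat y)\le f_R+\rho^3\Gamma$. Let $x$ be any point with*

$$f(x)\le f_R+\Gamma,\qquad\|x-a_j\|\ge\tfrac16\sqrt{\hat s_j}\quad(j=1,\dots,m). \tag{4.4}$$

*Then the output $\bar x$ of ROUND satisfies $f(\bar x)\le f(x)+O(\rho\Gamma)$.*

**Proof.** We may assume $\rho\le1/100$. The point $x_W$ corresponds to a unit vector, so

$$f(x_W)\le F(\hat y)+\Delta(\|g\|+1). \tag{4.5}$$

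If $\Delta\le\rho\Gamma$, then Lemma 4.1(c) with $\eta=1$ gives $f(x_W)\le f_R+4\rho\Gamma$, and we are done. We may therefore assume that $\Delta>\rho\Gamma$, and also that $f(x)<f(x_W)$. Lemma 4.1(c) with $\eta=\rho$ now gives $\|g\|\le2\rho$.

Let $v$ correspond to $x$, so that $\gamma(v)=1$ and $\|v\|\ge1$. By Lemma 4.1(b) and the convexity of $\phi$,

$$\Phi(v)\ge\phi(1)\|v\|\ge0.17\|v\|.$$

Hence $f(x)-F(\hat y)\ge0.15\,\Delta\|v\|$. Together with (4.5), this gives $\|v\|\le7$. Together with $f(x)-F(\hat y)\le\Gamma$, it gives $\Delta\le7\Gamma$.

By (4.4), $b_j^Tv\ge-35/36$ for all $j$, so $\Phi_1(v)=\Phi(v)$. Theorem 3.1 shows that Step 2 produces a vector $u'$ with

$$\|u'\|\le8,\qquad\Phi_1(u')\le\Phi(v)+O(\rho),\qquad\gamma(u')\ge1-O(\rho).$$

Since $\gamma$ is convex and $\gamma(0)=0$, the multiplier in Step 3 satisfies $\lambda\le\max\{1,1/\gamma(u')\}\le1+O(\rho)$. Using monotonicity if $\lambda\le1$, and Lemma 3.1(b) otherwise, we obtain

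$$\Phi(\lambda u')\le\Phi_1(\lambda u')\le\Phi_1(u')+O(\rho)\le\Phi(v)+O(\rho).$$

Finally, $|g^T(\lambda u'-v)|=O(\rho)$. By (4.3), $f(\bar x)-f(x)\le O(\rho\Delta)=O(\rho\Gamma)$. □

### 4.3 Removing the Nonsmoothness

The second condition in (4.4) can fail at a global minimizer that is close to a sensor. We enforce it by guessing the nearest sensor and its distance, and adding this guess to the problem as an extra measurement. The extra term is almost zero at the minimizer, but it pulls the relaxed solution toward that sensor.

From now on, $f$ is the unweighted function of Section 1. Since $f(a_1)\le mB^2$, it suffices to consider tolerances $0<\zeta\le mB^2$. Put $r_{\min}=\zeta/(4m^{3/2}B)$.

**Algorithm GLOBAL:**

1. If Assumption 2 fails, solve (R) to accuracy $\zeta$, apply Remark 4.1, and stop.
2. **For** every index $i$, every $r=(1+\rho)^tr_{\min}\le4\sqrt m\,B$, and every $\Gamma=2^{t'}\zeta\le2mB^2$, where $t,t'$ are nonnegative integers:
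   - Form the augmented objective
   $$f^+(x)=f(x)+\frac\Gamma{r^2}\big(\|x-a_i\|-r\big)^2,$$
   and let $F^+$ and $f_R^+$ be the objective and the value of its relaxation.
   - Find $\hat y$ with $\pi(\hat y)>0$ and $F^+(\hat y)\le f_R^++\rho^3\Gamma$.
   - Apply ROUND$(\hat y)$ to $f^+$.
3. Output the point with the smallest value of $f$ among the points obtained and the sensors.

We can now prove the main result.

**Theorem 4.1 (The Approximation Scheme)** *Let $a_1,\dots,a_m\in\mathbb R^n$ and $d_1,\dots,d_m>0$ be arbitrary. Let $0<\epsilon\le1/2$ and $0<\zeta\le mB^2$, and put $\Lambda=\log(2m^2B^2/\zeta)$. With $\rho$ a sufficiently small absolute multiple of $\epsilon$, algorithm GLOBAL returns a point $\bar x$ with*

$$f(\bar x)\le f^*+\epsilon(f^*-f_R)+\zeta.$$

*It solves $O(m\Lambda^2/\epsilon)$ convex relaxations and at most as many WLS problems. Its total number of operations is*

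$$2^{O(\epsilon^{-2}\log^2(1/\epsilon))}\,\mathrm{poly}(m,n,\Lambda).$$

**Proof.** By Remark 4.1, we may impose Assumption 2. Let $x^*$ solve (ML), let $a_i$ be a sensor nearest to $x^*$, and put $r^*=\|x^*-a_i\|$. Then $r^*\le d_i+\sqrt{f^*}\le2\sqrt m\,B$. The function $\sqrt f$ is $\sqrt m$-Lipschitz, so

$$f(a_i)\le\big(\sqrt{f^*}+\sqrt m\,r^*\big)^2\le f^*+4m^{3/2}Br^*.$$

If $r^*\le r_{\min}$, the sensor $a_i$ already has the required accuracy.

Otherwise, Step 2 includes this index $i$ together with values satisfying

$$r^*\le r\le(1+\rho)r^*,\qquad f^*-f_R\le\Gamma\le\max\{\zeta,\,2(f^*-f_R)\}.$$

For these values, $f^+(x^*)\le f^*+\rho^2\Gamma$. Since $f_R\le f_R^+\le f^+(x^*)$, it follows that

$$f^+(x^*)\le f_R^++2\Gamma,\qquad F^+(\hat y)\le f^*+(\rho^2+\rho^3)\Gamma\le f_R+2\Gamma.$$

As $F(\hat y)\ge f_R$, the extra term of $F^+(\hat y)$ is at most $2\Gamma$. Thus

$$\sqrt{\hat s_i}\le(1+\sqrt2)r\le3r^*.$$

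Write $\hat y=(\hat x,\hat\tau)$. The number $\sqrt{\hat s_j}$ is the distance in $\mathbb R^{n+1}$ from $(\hat x,\sqrt{\pi(\hat y)})$ to $(a_j,0)$. Hence, for every $j$,

$$\sqrt{\hat s_j}\le\sqrt{\hat s_i}+\|a_i-a_j\|\le4r^*+\|x^*-a_j\|\le5\|x^*-a_j\|.$$

Proposition 4.1 therefore applies to $f^+$ and $x^*$, with $2\Gamma$ in place of $\Gamma$. Since $f\le f^+$,

$$f(\bar x)\le f^+(x^*)+O(\rho\Gamma)\le f^*+O(\rho)\,(f^*-f_R+\zeta),$$

which proves the error bound.

There are $O(m\Lambda^2/\rho)$ triples $(i,r,\Gamma)$. Each relaxation is a second-order cone program, obtained by replacing $\sqrt{s_j}$ in the expanded objective with a variable $\sigma_j$ subject to $\sigma_j^2\le s_j(y)$. After translating $a_1$ to the origin and scaling to $B=1$, its data and solutions are bounded by $2^{O(\Lambda)}$, and the required accuracy is at least $\rho^32^{-O(\Lambda)}$. An interior point method [20] thus finds $\hat y$ in $\mathrm{poly}(m,n,\Lambda,\log(1/\rho))$ operations. Theorem 3.1 bounds the cost of ROUND. □

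For integer data, the additive tolerance can be dropped.

**Corollary 4.1** *Suppose that Assumption 2 holds and that the data are integers of total bit length $L$. For $0<\epsilon\le1/2$, a point with $f(\bar x)\le(1+\epsilon)f^*$ can be found in $2^{O(\epsilon^{-2}\log^2(1/\epsilon))}\mathrm{poly}(L)$ operations.*

**Proof.** Compute $f_{LS}=\min_x\sum_j(\|x-a_j\|^2-d_j^2)^2$. If it is zero, its minimizer solves (ML). Otherwise, $\|x^*-a_j\|+d_j\le3\sqrt m\,B$ gives $f_{LS}\le9mB^2f^*$. Apply Theorem 4.1 with accuracy $\epsilon/2$ and $\zeta=\epsilon f_{LS}/(18mB^2)$.

It remains to see that $f_{LS}\ge2^{-\mathrm{poly}(L)}$. Write $f_{LS}=\min_{\pi(y)=0}\|Ay-b\|^2$, where $A$ and $b$ are integral and $A$ has full column rank. The unconstrained minimizer $y_0$ is rational of polynomial bit length, and

$$\|Ay-b\|^2=\|Ay_0-b\|^2+\|A(y-y_0)\|^2.$$

Since $f_{LS}>0$, at least one of the rational numbers $\|Ay_0-b\|^2$ and $|\pi(y_0)|$ is nonzero, and hence at least $2^{-\mathrm{poly}(L)}$. In the first case we are done. In the second, both the distance from $y_0$ to $\{\pi=0\}$ and the smallest singular value of $A$ are at least $2^{-\mathrm{poly}(L)}$. □

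**Remark 4.2** Suppose that Assumption 2 holds and that the output satisfies $f(\bar x)<\min_jd_j^2/4$. Then SWLS started at $\bar x$ does not increase $f$, and its limit points are stationary [5]. These limit points therefore also satisfy the global bound (1.1).

**Remark 4.3** Up to logarithmic factors, the exponent in (1.2) is $\epsilon^{-2}$, while Theorem 2.1 excludes, under ETH, every exponent $\epsilon^{-\beta}$ with $\beta<1$. We do not know the optimal power of $1/\epsilon$ between these two bounds.
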